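# SHARP COMPLEXITY BOUNDS FOR UNIFORMLY NONSINGULAR SYSTEMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many evaluations are needed to solve a large square system $F(x)=0$. Suppose that, in the Euclidean norm and on all of $R^n$, $\|F'(x)^{-1}\|\le\gamma$ and $F^{(p)}$ is $L$-Lipschitz. Let $\|F(x_0)\|\le\eta$ and $h=\gamma\eta(\gamma L)^{1/p}\ge1$. The worst-case cost of the best deterministic method for a scaled error $\varepsilon\le1/4$ has order $h+\log\log(1/\varepsilon)$, provided $n$ is at least of this order. The constants depend only on $p$. For $p=1$ a damped form of the modified inexact Newton method attains the bound. For $p=1$ the lower bound also holds, in sufficiently high dimension, for randomized and parallel methods with bounded evaluation points. Under the affine invariant Lipschitz condition, with $h\ge2$ the corresponding invariant parameter, the sharp order in high dimension is $h^2+\log\log(1/\varepsilon)$.

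AMS Mathematics Subject Classification: 65H10, 65Y20, 49M15.

Key words and phrases: Nonlinear equations, Inexact Newton method, Lower complexity bounds, Affine invariance.

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable. We are concerned with the cost of solving

$$F(x)=0 \tag{1.1}$$

from an initial guess $x_0$. All vector norms are Euclidean.

The standard tools for (1.1) are Newton's method and its inexact form [4]. To accelerate convergence, Huang and Abduwali [7] proposed to evaluate the Jacobian at a predicted point.

**Algorithm 1.1: Modified inexact Newton method [7]**

1. Choose $x_0$ and put $\hat x_0=x_0$.
2. For $k=0,1,\dots$ do.

   2.1. If $k\ge1$, put $\hat x_k=x_k-F'(\hat x_{k-1})^{-1}F(x_k)$.

   2.2. Choose $\eta_k\in[0,1)$ and find $s_k$ with $\|F'(\hat x_k)s_k+F(x_k)\|\le\eta_k\|F(x_k)\|$.

   2.3. Put $x_{k+1}=x_k+s_k$.

Their two semi-local theorems rest on two classical types of hypotheses. The first is the case $p=1$ of

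$$\|F'(x)^{-1}\|\le\gamma,\qquad \|F^{(p)}(x)-F^{(p)}(y)\|\le L\|x-y\|,\qquad \|F(x_0)\|\le\eta. \tag{1.2}$$

The second is the affine invariant condition of the type introduced by Deuflhard and Heindl [5],

$$\|F'(z)^{-1}[F'(x)-F'(y)]\|\le L\|x-y\|,\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta. \tag{1.3}$$

Each has one dimensionless parameter: $h=\gamma\eta(\gamma L)^{1/p}$ for (1.2), and $h=L\eta$ for (1.3). The theorems in [7] require $h$ to be small. When $h$ is large, almost all of the worst-case work goes into reaching the region of fast convergence. It is natural to ask how much any modification of Newton's method can save there.

The closest earlier results are the following.

1. Under (1.2) with $p=1$, the methods of Nesterov [10] and of Polyak and Tremba [12] need $O(h+\log\log(1/\varepsilon))$ steps. As recalled in [13], Nesterov pointed out that no lower bound was known.

2. Yudin and Gasnikov [13] proved a lower bound of order $h$ for one equation in many unknowns, for methods that move in the span of the Jacobian rows seen so far. For a square nonsingular system this span is the whole space after one evaluation, so their argument does not apply to (1.1).

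3. Shi and Wang, as described in [13, Section 1.4], obtained a lower bound of order $h+\log\log(1/\varepsilon)$ with regularity required only at the evaluation points.

4. Higher-order lower bounds are known for contractions [8] and for monotone problems [14]. These concern more structured classes and different parameters.

The difficulty with square systems is that (1.2) makes $F$ a global diffeomorphism. A hard example must hide its zero along every possible route, while its Jacobian stays uniformly invertible at every point.

In this paper we construct such an example, with bounds that do not depend on its size. Let the hypotheses hold on all of $R^n$, let $\varepsilon\le1/4$ be the scaled error, and let $n$ be at least of the order of the stated bound.

- Under (1.2) with $h\ge1$, the deterministic complexity has order $h+\log\log(1/\varepsilon)$ for every $p\ge1$, with constants depending only on $p$. The lower bound allows each evaluation to return all derivatives of $F$.
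- Under (1.3) with $h\ge2$, it has order $h^2+\log\log(1/\varepsilon)$.
- Under (1.2) with $p=1$, and under (1.3), the same lower bounds hold for the number of rounds of a randomized parallel method. Here the points must lie in a prescribed ball, and the dimension must be larger.

No logarithmic factor separates the upper and lower bounds. The use of chains in adversarially or randomly rotated coordinates is standard [9, 3], and doubly logarithmic lower bounds are familiar from [1]. The main new ingredient is the diffeomorphism of Section 3.

Section 2 gives the methods and upper bounds. Section 3 constructs the hard system. Section 4 proves the lower bounds and their affine invariant version, and Section 5 contains concluding remarks.

## 2. Damped Newton-type methods

Under (1.2), replace $F$ by $\gamma\lambda F(x_0+x/\lambda)$ with $\lambda=(\gamma L)^{1/p}$. Under (1.3), replace it by $F(x_0+x/L)$. This gives the following normalized classes.

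**Definition 2.1.** $\mathcal M_n^p(h)$ is the class of $C^p$ maps satisfying (1.2) on $R^n$ with $x_0=0$, $\gamma=L=1$ and $\eta=h$. $\mathcal A_n(h)$ is the class of $C^1$ maps with everywhere invertible Jacobian satisfying (1.3) on $R^n$ with $x_0=0$, $L=1$ and $\eta=h$.

A *call* at $x$ returns $F(x)$ and derivatives of $F$ at $x$. A method chooses each point, and finally its output, as an arbitrary function of the earlier answers. It *solves* the system if its output is within $\varepsilon$ of a zero. Throughout,

$$h\ge1,\qquad 0<\varepsilon\le\tfrac14,\qquad \ell(\varepsilon)=\log_2\log_2(1/\varepsilon).$$

**Lemma 2.1** (Hadamard; see [11, 5.3.10]). *If $F:R^n\to R^n$ is $C^1$ and $\|F'(x)^{-1}\|\le\gamma$ everywhere, then $F$ is a diffeomorphism onto $R^n$ and $F^{-1}$ is $\gamma$-Lipschitz.*

We first damp Algorithm 1.1. The analysis follows the usual pattern [6, 10, 12].

**Algorithm 2.1: Damped modified inexact Newton method**

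1. Put $\hat x_0=x_0=0$.
2. For $k=0,1,\dots$, while $u_k=\|F(x_k)\|>\varepsilon$, do.

   2.1. Put $t_k=\min\{1,1/(12u_k)\}$ and $\eta_k=\min\{1/2,u_k\}$.

   2.2. If $k\ge1$, put $\hat x_k=x_k-t_kF'(\hat x_{k-1})^{-1}F(x_k)$.

   2.3. Find $s_k$ with $\|F'(\hat x_k)s_k+F(x_k)\|\le\eta_ku_k$.

   2.4. Put $x_{k+1}=x_k+t_ks_k$.

**Theorem 2.2.** *Algorithm 2.1 solves every system in $\mathcal M^1_n(h)$ in at most $48h+\ell(\varepsilon)+1$ steps. For every $p\ge1$, a method using derivatives up to order $p$ solves every system in $\mathcal M_n^p(h)$ with at most $4h+\ell(\varepsilon)+1$ calls.*

*Proof.* By Lemma 2.1 it suffices to reduce the residual to $\varepsilon$. Since $\|s_k\|\le\frac32u_k$ and $\|\hat x_k-x_k\|\le t_ku_k$, Taylor's formula gives

$$u_{k+1}\le(1-t_k+t_k\eta_k)u_k+3t_k^2u_k^2 .$$

Hence $u_{k+1}\le u_k-1/48$ if $u_k\ge1/12$, and $4u_{k+1}\le(4u_k)^2$ otherwise. The first assertion follows.

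For the second, put $\rho=\min\{u_k,1/2\}$. Let $x_{k+1}$ minimize the norm of the Taylor polynomial of degree $p$ at $x_k$ over the ball of radius $\rho$ about $x_k$. By Lemma 2.1 this ball contains a point with residual $u_k-\rho$. The Taylor error on it is at most $\rho^2/2$. Thus $u_{k+1}\le u_k-\rho+\rho^2$, which is $u_k-1/4$ or $u_k^2$. □

In the affine invariant class we begin with a full Newton step, however long it is.

**Algorithm 2.2: Affine invariant damped Newton method**

1. Put $x_1=-F'(0)^{-1}F(0)$ and $u_1=h^2/2$.
2. For $k=1,2,\dots$ do.

   2.1. Put $t_k=\min\{1,1/u_k\}$ and $x_{k+1}=x_k-t_kF'(x_k)^{-1}F(x_k)$.

   2.2. Put $u_{k+1}=(1-t_k)u_k+t_k^2u_k^2/2$.

**Theorem 2.3.** *Algorithm 2.2 solves every system in $\mathcal A_n(h)$ with at most $h^2+\ell(\varepsilon)+2$ calls.*

*Proof.* Put $\|v\|_*=\sup_z\|F'(z)^{-1}v\|\in[0,\infty]$. By (1.3),

$$\|F(y)-F(x)-F'(x)(y-x)\|_*\le\tfrac12\|y-x\|^2 .$$

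Hence $\|F(x_1)\|_*\le u_1$. By induction, $\|F(x_k)\|_*\le u_k$ and $\|x_{k+1}-x_k\|\le t_ku_k$.

While $u_k>1$, each step lowers it by $1/2$. So $u_k\le1$ after at most $h^2$ calls, and from then on $u_{k+1}/2=(u_k/2)^2$. The iterates therefore converge to a zero, and after $j$ further calls the error is at most $4\cdot2^{-2^j}$. □

## 3. A system that resists acceleration

From now on subscripts denote coordinates. We work in $R^{m+1}$ with basis $e_0,\dots,e_m$, and write

$$|v|_k=\Big(\sum_{j\le k}v_j^2\Big)^{1/2},\qquad V_k=\operatorname{span}\{e_k,\dots,e_m\},\qquad V_{m+1}=\{0\}.$$

Let $P_k$ be the orthogonal projection onto $V_k$. The constants in $C$, $C_r$, $O(\cdot)$ and $\asymp$ may depend on an order of differentiation, but never on $m$ or $x$.

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Fix a convex $C^\infty$ function $\sigma$ with $\sigma(t)=1$ for $t\le2$ and $\sigma(t)=t/3$ for $t\ge4$. For $t\ge1$ we have $\sigma(t)\asymp t$ and $0\le t\sigma'(t)\le\sigma(t)$.

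**Definition 3.1.** Given $x\in R^{m+1}$, put

$$S_k=1+|x|_k^2,\qquad z_k=\sigma(S_k)^{1/3}x_k,\qquad Q_k=(1+|z|_k^2)^{1/2}. \tag{3.1}$$

Put $c_{-1}=0$, $c_0=z_0$, $y_0=0$ and $E_k=1+|y|_k^2$. For $k=1,\dots,m$ define successively

$$T_k=\tfrac12(Q_k^2+E_{k-1}),\quad \theta_k=2\arctan\big(\sigma(T_k)^{-1/6}\big),\quad a_k=\cos\theta_k,\quad b_k=\sin\theta_k,$$

$$c_k=a_kc_{k-1}+b_kz_k,\qquad y_k=a_kz_k-b_kc_{k-1}. \tag{3.2}$$

Finally, with $\varphi=\sigma^{-3/16}$ and $W(Q)=Q+Q^{23/24}$, let

$$\Lambda=\sum_{k=0}^m\int_{c_{k-1}}^{c_k}\varphi(t^2+E_k)\,dt+\sum_{k=1}^mG_k,\qquad G_k=\chi(Q_k^2/2)\,\frac{c_k^3}{W(Q_k)^3}, \tag{3.3}$$

$$H(x)=(-y_1,\dots,-y_m,\Lambda).$$

**Remark 3.1.** The idea is as follows. A method will discover the coordinates from $m$ downwards. The carry $c_k$ travels upwards through plane rotations. While the lower coordinates are small, the rotations are quarter turns, and this hides those coordinates. Afterwards the angles decay slowly, so a large carry with small $y$ requires many nonzero coordinates. The last equation essentially counts them. The stretching (3.1) makes a unit increase of this count cost only a bounded displacement of $x$.

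Since (3.2) is a rotation, we have

$$c_{k-1}=a_kc_k-b_ky_k,\qquad z_k=b_kc_k+a_ky_k,\qquad Q_k^2=c_k^2+E_k, \tag{3.4}$$

$$2T_k=Q_k^2+Q_{k-1}^2-c_{k-1}^2=c_k^2+E_k+E_{k-1}, \tag{3.5}$$

$$b_kc_k=z_k-a_ky_k,\quad b_kc_{k-1}=a_kz_k-y_k,\quad c_k-c_{k-1}=\frac{b_k(y_k+z_k)}{1+a_k}. \tag{3.6}$$

In particular $|c_k|$, $|y|_k$ and $|z|_k$ are at most $Q_k$. Also $0\le a_k<1$, and

$$Q_k^2\asymp S_k^{5/3},\qquad Q_k^2/2\le T_k\le Q_k^2,\qquad b_k\asymp Q_k^{-1/3}. \tag{3.7}$$

The first relation holds because $\sum_{j\le k}S_j^{2/3}x_j^2$ lies between $\int_1^{S_k}t^{2/3}dt$ and $S_k^{5/3}$. Next, for $k\ge1$,

$$t^2+E_k\asymp Q_k^2\quad\text{for $t$ between $c_{k-1}$ and $c_k$.} \tag{3.8}$$

Indeed, $|t-c_k|\le2b_kQ_k$ by (3.6). This proves (3.8) if $b_k\le1/4$, and otherwise $Q_k\le C$. Finally,

$$\frac{d\theta_k}{dT_k}=-\kappa_kb_k,\qquad 0\le\kappa_k:=\frac{\sigma'(T_k)}{6\sigma(T_k)}\le\frac1{6T_k}. \tag{3.9}$$

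We call the sets $I_i=\{k:2^i\le Q_k<2^{i+1}\}$ *blocks*. The first lemma is elementary, and its second part is a form of Hardy's inequality.

**Lemma 3.1.** *Let $1\le Q_0\le\dots\le Q_m$ be arbitrary.*

(i) *If $|v|_k\le Q_k^\alpha$ for all $k$, and $0\le\alpha<\beta$, then $\sum_kQ_k^{-2\beta}v_k^2\le C(\alpha,\beta)$.*

(ii) *If $|u|_k,|v|_k\le Q_k$ for all $k$, then for every $w$ and $l$,*

$$\sum_{k\le l}\frac{v_k^2}{Q_k^4}\Big(\sum_{j\le k}|u_jw_j|\Big)^2\le64\,|w|_l^2 .$$

*Proof.* In (i), the block $I_i$ contributes at most $4^{(i+1)\alpha-i\beta}$. In (ii), let $\omega_i$ be the norm of $w$ on $I_i\cap[0,l]$. By the Cauchy–Schwarz inequality the left side is at most $16\sum_i(\sum_{j\le i}2^{j-i}\omega_j)^2$. Young's convolution inequality bounds this by $64\sum_i\omega_i^2$. □

The next lemma is the key step. It shows that the linearized recursion for the carry is stable in both directions. Its multipliers will turn out to be

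$$\lambda_k^+=a_k+\kappa_kb_ky_kc_{k-1},\qquad \lambda_k^-=a_k+\kappa_kb_kz_kc_k .$$

**Lemma 3.2.** *We have $\lambda_k^-\ge0$. Moreover:*

(i) *If $|v_k|\le|\lambda_k^+v_{k-1}|+b_k|w_k|$ for $1\le k\le l$, then*

$$v_l^2+\sum_{k=1}^lb_k^2v_{k-1}^2\le C(v_0^2+|w|_l^2).$$

(ii) *If $|v_{k-1}|\le\lambda_k^-|v_k|+b_k|w_k|$ for $1\le k\le l$, then*

$$\max_{k\le l}v_k^2+\sum_{k=1}^lb_k^2v_k^2\le C(v_l^2+|w|_l^2).$$

*Proof.* We drop the index $k$ from $a,b,\kappa$. Note that $\kappa Q_k^2\le1/3$. By (3.4),

$$bz_kc_k=b^2c_k^2+abc_ky_k\ge-a^2y_k^2/4,$$

so $\lambda_k^-\ge a-a^2/12\ge0$. Also

$$\lambda_k^--\lambda_k^+=\kappa b^2(c_k^2+y_k^2)\ge0,\qquad \lambda_k^+\ge a-\tfrac13 .$$

Put $\lambda_k=1-b^2/2+\kappa bz_kc_k$. Since $a\le1-b^2/2$, we have $\lambda_k\ge\lambda_k^-$. Since $\lambda_k^-\ge0$, we have $\lambda_k\ge1/2-a$. Therefore $|\lambda_k^\pm|\le\lambda_k$.

Write $\alpha=c_{k-1}/Q_k$, $\zeta=z_k/Q_k$, $s=\alpha^2+\zeta^2<1$ and $\mu=\kappa Q_k^2$. By (3.5), $2T_k=(2-s)Q_k^2$, so $0\le\mu\le1/(6-3s)$. We have

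$$\lambda_k-1=-\tfrac12b^2+\mu ab\alpha\zeta+\mu b^2\zeta^2,$$

$$\Delta:=\frac{c_k^2}{Q_k^2}-\frac{c_{k-1}^2}{Q_{k-1}^2}=(a\alpha+b\zeta)^2-\frac{\alpha^2}{1-\zeta^2}\le-b^2s+2ab\alpha\zeta+2b^2\zeta^2-\alpha^2\zeta^2 .$$

Using $(\mu+\frac12)ab\alpha\zeta-\frac14\alpha^2\zeta^2\le(\mu+\frac12)^2b^2$, we obtain

$$\lambda_k-1+\frac\Delta4\le b^2\Big[\Big(\frac1{6-3s}+\frac12\Big)^2-\frac12-\frac s4\Big]+b^2\zeta^2 .$$

The bracket is convex in $s$ and equals $-1/18$ at both $s=0$ and $s=1$. Define

$$\Gamma_k=-\frac{c_k^2}{4Q_k^2}+\sum_{j=1}^k\frac{b_j^2z_j^2}{Q_j^2}.$$

By (3.7) and Lemma 3.1(i), $|\Gamma_k|\le C$. Since $\lambda_k\le e^{\lambda_k-1}$, we have proved

$$|\lambda_k^\pm|\le(1-b_k^2/36)\,e^{\Gamma_k-\Gamma_{k-1}} .$$

In (i), put $\bar v_k=e^{-\Gamma_k}|v_k|$. Then $\bar v_k\le(1-b_k^2/36)\bar v_{k-1}+Cb_k|w_k|$. Convexity of the square gives

$$\bar v_k^2\le(1-b_k^2/36)\bar v_{k-1}^2+Cw_k^2,$$

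and summation proves (i). For (ii), put $\bar v_k=e^{\Gamma_k}|v_k|$ and sum in the opposite direction. □

We now estimate derivatives. Fix $x$ and a unit vector $\xi$. For a scalar quantity $A$, let $A^{(r)}$ be the $r$-th derivative of $A(x+t\xi)$ at $t=0$, and let $\dot A=A^{(1)}$. Sequences are differentiated termwise. Weights and blocks are taken at $t=0$. Put

$$\nu_0=0,\qquad \nu_1=3/5,\qquad \nu_r=1\quad(r\ge2),$$

so that $\nu_i+\nu_j\ge\nu_{i+j}$.

**Lemma 3.3.** *For all $r\ge0$ and all $k$,*

$$|z^{(r)}|_k+|y^{(r)}|_k+|c_k^{(r)}|\le C_rQ_k^{1-\nu_r}. \tag{3.10}$$

*Proof.* The $j$-th derivative of $\sigma(S_k)^{1/3}$ is $O(S_k^{1/3-j/2})$. Hence

$$|\dot z_k|\le C(S_k^{-1/6}|x_k|+S_k^{1/3}|\xi_k|),\qquad |z_k^{(r)}|\le C_r(S_k^{-2/3}|x_k|+|\xi_k|)\quad(r\ge2).$$

For $\beta>0$ we have $\sum_{j\le k}S_j^{-\beta}x_j^2\le\int_1^{S_k}t^{-\beta}dt$. Together with $S_k^{1/3}\asymp Q_k^{2/5}$, this proves the bound for $z$.

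Put $Z_{r,k}=|z_k^{(r)}|+b_k|c_{k-1}^{(r)}|$ for $k\ge1$. We prove (3.10) by induction on $r$, together with $|Z_r|_k\le C_rQ_k^{1-\nu_r}$. The case $r=0$ follows from (3.4) and (3.6).

Let $r\ge1$. By the first expression in (3.5) and the induction hypothesis, $T_k^{(j)}=O(Q_k^{7/5})$ for $0<j<r$, and

$$T_k^{(r)}=\Sigma_k-c_{k-1}c_{k-1}^{(r)}+O(Q_k^{4/5}),\qquad |\Sigma_k|\le2\sum_{j\le k}|z_jz_j^{(r)}| .$$

As functions of $T_k$, the quantities $a_k$ and $b_k$ have $j$-th derivatives $O(b_k^2T_k^{-j})$ and $O(b_kT_k^{-j})$ for $j\ge1$. The chain rule and (3.9) give

$$a_k^{(j)}=O(b_k^2Q_k^{-3/5}),\qquad b_k^{(j)}=O(b_kQ_k^{-3/5})\qquad(0<j<r),$$

$$a_k^{(r)}=\kappa_kb_k^2T_k^{(r)}+O(b_k^2Q_k^{-6/5}),\qquad b_k^{(r)}=-\kappa_ka_kb_kT_k^{(r)}+O(b_kQ_k^{-6/5}).$$

Differentiating (3.2) $r$ times, we find

$$c_k^{(r)}=\lambda_k^+c_{k-1}^{(r)}+O(b_kw_k),\qquad y_k^{(r)}=O(b_k|c_{k-1}^{(r)}|+w_k),$$

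where

$$w_k=|z_k^{(r)}|+Z_{0,k}\big(Q_k^{-2}|\Sigma_k|+Q_k^{-6/5}\big)+Q_k^{-3/5}\sum_{0<j<r}Z_{j,k}.$$

Here $|Z_0|_k\le CQ_k$, and $|Z_j|_k\le CQ_k^{2/5}$ for $0<j<r$. The two parts of Lemma 3.1 give

$$|w|_k\le C(|z^{(r)}|_k+1)\le CQ_k^{1-\nu_r}.$$

Since $c_0^{(r)}=z_0^{(r)}$, Lemma 3.2(i) completes the induction. □

**Lemma 3.4.** *We have $|\Lambda|\le CQ_m^{2/3}$, and $|\Lambda^{(r)}|\le C_r$ for $r\ge2$. For a direction $\xi$ of any length,*

$$|\dot\Lambda|\le C\big(\|\dot z\|+\|\dot y\|+\max_k|\dot c_k|\big). \tag{3.11}$$

*Proof.* Say that $A$ has *degree $\alpha$ at $k$* if $|A^{(r)}|\le C_rQ_k^{\alpha-\nu_r}$ for all $r$. Degrees add in products, and a degree may always be increased. Suppose $A$ has degree 2, $A\ge\max\{1,Q_k^2/C\}$, and $|\psi^{(j)}(t)|\le C_jt^{\alpha/2-j}$ for $t\ge1$. Then $\psi(A)$ has degree $\alpha$, by the chain rule.

By Lemma 3.3, the quantities $c_{k-1},c_k,y_k,z_k$ have degree 1 at $k$, and $Q_{k-1}^2,Q_k^2,E_k,T_k$ have degree 2. Hence $a_k$ and $(1+a_k)^{-1}$ have degree 0, and $b_k^{-2}$ has degree $2/3$.

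Integration by parts in (3.3) gives

$$\Lambda=\Big[\int_0^{c_0}\varphi(t^2+1)dt-c_0\varphi(Q_0^2)\Big]+c_m\varphi(Q_m^2)+\sum_{k=1}^m(A_k+B_k+G_k),$$

$$A_k=c_{k-1}\big[\varphi(Q_{k-1}^2)-\varphi(Q_{k-1}^2+y_k^2)\big],\qquad B_k=-2\int_{c_{k-1}}^{c_k}t^2\varphi'(t^2+E_k)\,dt .$$

The first two terms have degree $5/8$, at $0$ and at $m$ respectively. Call a term *quadratic* if it is a quadratic form in $(y_k,z_k)$ whose coefficients have degree $-4/3$ at $k$.

1. $G_k$ is quadratic, because $c_k^2=b_k^{-2}(z_k-a_ky_k)^2$.

2. In $B_k$, substitute $t=(1-\omega)c_{k-1}+\omega c_k$. By (3.6),
$$B_k=-\frac{2(y_k+z_k)}{1+a_k}\int_0^1(b_kt)\,t\varphi'(t^2+E_k)\,d\omega,$$
and $b_kt$ is linear in $(y_k,z_k)$ with coefficients of degree 0. By (3.8), $t\varphi'(t^2+E_k)$ has degree $-11/8<-4/3$. So $B_k$ is quadratic.

3. If $k-1$ and $k$ lie in the same block, then $A_k=-y_k^2c_{k-1}\int_0^1\varphi'(Q_{k-1}^2+\omega y_k^2)d\omega$ is quadratic.

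4. Otherwise we treat the two parts of $A_k$ separately. They have degree $5/8$, at $k-1$ and at $k$ respectively. For the second part we use $Q_{k-1}^2+y_k^2=c_{k-1}^2+E_k$ and (3.8).

Thus each block carries quadratic terms and at most four other terms, each of degree $5/8<2/3$. By Leibniz's rule, the Cauchy–Schwarz inequality and (3.10), the block $I_i$ contributes $O(2^{i(2/3-\nu_r)})$ to $\Lambda^{(r)}$. Summing over the nonempty blocks proves the first two assertions.

For (3.11), scale $\xi$ so that the parenthesis is at most 1. Then (3.10) holds for $r\le1$ with $\nu_1$ replaced by 1. The same argument gives $|\dot\Lambda|\le C\sum_i2^{-i/3}$. □

**Theorem 3.5.** *The map $H$ is $C^\infty$ and has the following properties, with constants independent of $m$.*

(a) *$\|H^{(r)}(x)\|\le C_r$ for all $x$ and all $r\ge2$.*

(b) *$\|H'(x)^{-1}\|\le C$ for all $x$.*

(c) *On the set $|x|_k<1/2$, the vector $H(x)-x$ lies in $V_k$ and depends on $x_0,\dots,x_{k-1}$ only through the sum of their squares. For $\|x\|<1/2$ we have $H(x)=x$.*

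(d) *If $1\le k\le m$, $x\in V_k$ and $R\ge C(m+1-k)$, then*

$$\|H(x)-Re_m\|\ge R/2,\qquad \|x-H^{-1}(Re_m)\|\ge1/C .$$

*Proof.* Part (a) follows from Lemmas 3.3 and 3.4 by polarization. We prove (b) in four steps, with $\xi$ of arbitrary length.

*Step 1: recovering $\xi$ from $\dot z$.* Put $w_k=\sigma(S_k)^{-1/3}\dot z_k$. Then $w_k=\xi_k+\mu_kx_k\dot S_k$ with $0\le\mu_k\le1/S_k$. Hence, with $\dot S_{-1}=0$,

$$(1+2\mu_kx_k^2)\dot S_k=\dot S_{k-1}+2x_kw_k .$$

So $|\dot S_k|\le2\sum_{j\le k}|x_jw_j|$. Lemma 3.1(ii), with the weights $S_k^{1/2}$, gives $\|\xi\|\le C\|w\|$. By (3.7),

$$\|\xi\|^2\le C\sum_kQ_k^{-4/5}\dot z_k^2 . \tag{3.12}$$

*Step 2: recovering $\dot z$ from $\dot y$ and the carry.* Differentiate (3.4), using the second expression in (3.5). With (3.6) and (3.9) we get

$$\dot c_{k-1}=\lambda_k^-\dot c_k+O(b_kw_k),\qquad \dot z_k=O(b_k|\dot c_k|+w_k),$$

where now $w_k=|\dot y_k|+(|y_k|+|z_k|)Q_k^{-2}\sum_{j\le k}|y_j\dot y_j|$. Since $\dot z_0=\dot c_0$, Lemmas 3.1(ii) and 3.2(ii) give

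$$\max_{j\le k}|\dot c_j|+|\dot z|_k\le C(|\dot c_k|+|\dot y|_k). \tag{3.13}$$

By (3.12) and (3.13), the linear map $\xi\mapsto(\dot y_1,\dots,\dot y_m,\dot c_m)$ is injective, hence bijective.

*Step 3: the direction with $\dot y=0$ and $\dot c_m=1$.* We claim that in this direction

$$\|\xi\|\le C\dot\Lambda. \tag{3.14}$$

Here $\dot c_{k-1}=\lambda_k^-\dot c_k$, so every $\dot c_k$ is nonnegative. By (3.13), $\dot c_j\le C\dot c_k$ for $j\le k$. Since $\dot E_k=0$, formula (3.3) gives

$$\dot\Lambda=\varphi(Q_m^2)\dot c_m+\sum_{k=1}^m(\alpha_k\dot c_{k-1}+\beta_k\dot c_k).$$

In this formula $\alpha_k=\varphi(Q_{k-1}^2)-\varphi(Q_{k-1}^2+y_k^2)\ge0$, and $\beta_k$ is the derivative of $G_k$ in $c_k$ at fixed $E_k$. For $Q^2=c^2+E$,

$$\frac{\partial}{\partial c}\frac c{W(Q)}\ge\frac{W-QW'}{W^2}=\frac{Q^{23/24}}{24W^2}.$$

Differentiating the factor $\chi(Q_k^2/2)$ contributes a nonnegative multiple of $c_k^4$. Hence $\beta_k\ge0$, and

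$$\beta_k\ge C^{-1}c_k^2Q_k^{-73/24}\asymp b_k^2c_k^2Q_k^{-19/8}\qquad\text{if }Q_k\ge2 .$$

Put $D_j=\varphi(Q_m^2)+\sum_{k>j}(\alpha_k+\beta_k)$. We show that

$$\varphi(Q_j^2)\le CD_j . \tag{3.15}$$

If $Q_{k-1}\ge2$, the function $\psi(t)=\varphi(Q_{k-1}^2)-\varphi(Q_{k-1}^2+t)$ is increasing and concave for $t\ge0$, with $\psi(0)=0$. Since $z_k^2\le2y_k^2+2b_k^2c_k^2$, relation (3.8) gives

$$\varphi(Q_{k-1}^2)-\varphi(Q_k^2)=\psi(z_k^2)\le2\psi(y_k^2)+2\psi'(y_k^2)b_k^2c_k^2\le C(\alpha_k+\beta_k).$$

Summation proves (3.15) when $Q_j\ge2$. If $Q_j<2$, let $l$ be the last index with $Q_l<2$. If $l=m$, then $D_j\ge\varphi(4)$. Otherwise, by (3.8) and the case just proved,

$$\varphi(4)\le\varphi(Q_l^2)\le\alpha_{l+1}+C\varphi(Q_{l+1}^2)\le\alpha_{l+1}+CD_{l+1}\le CD_j .$$

Since $\varphi\le1$, this proves (3.15).

It follows that $\dot\Lambda\ge C^{-1}\dot c_jD_j\ge C^{-1}\dot c_jQ_j^{-3/8}$. By (3.13), $|\dot z|_j\le C\dot\Lambda\,Q_j^{3/8}$ for every $j$. Because $3/8<2/5$, Lemma 3.1(i) and (3.12) give (3.14).

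*Step 4: a general direction.* Let $\xi^*$ be the direction of Step 3. Write $\xi=\xi^\circ+t\xi^*$, where $\xi^\circ$ has the same $\dot y$ as $\xi$ and has $\dot c_m=0$. By (3.11)–(3.13),

$$\|\xi^\circ\|+|\Lambda'(x)\xi^\circ|\le C\|\dot y\| .$$

By (3.14), $\|t\xi^*\|\le C|\Lambda'(x)(\xi-\xi^\circ)|$. Thus $\|\xi\|\le C(\|\dot y\|+|\dot\Lambda|)\le C\|H'(x)\xi\|$, which is (b).

For (c), suppose $|x|_k<1/2$. For $j\le k$ we have $c_j=z_j=x_j$. For $1\le j\le k$ we have $\theta_j=\pi/2$, $y_j=-x_{j-1}$ and $G_j=0$. The integrals in (3.3) with index at most $k$ have integrand 1 and add up to $x_k$. All later quantities depend on $x_0,\dots,x_{k-1}$ only through the sum of their squares. This proves (c).

For (d), put $d=m+1-k$. We have $z_j=0$ for $j<k$, and $z_j^2\le2y_j^2+CQ_m^{4/3}$ for $j\ge k$. Hence $Q_m^2\le1+2\|y\|^2+CdQ_m^{4/3}$. Dividing by $Q_m^{4/3}$ and using Lemma 3.4,

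$$|\Lambda|\le CQ_m^{2/3}\le C(1+\|y\|^{2/3}+d)\le C'd+\tfrac12\|y\| .$$

With $\rho=\|H(x)-Re_m\|$ this gives $R\le\frac32\rho+C'd$. So $\rho\ge R/2$ when $R\ge4C'd$.

Finally, $x^*=H^{-1}(Re_m)$ satisfies $\|x^*\|\le CR$ by Lemma 2.1. By (a) and $H'(0)=I$, we have $\|H'\|\le CR$ on the unit ball about $x^*$. Thus either $\|x-x^*\|>1$ or $R/2\le CR\|x-x^*\|$. □

## 4. Lower bounds and their affine invariant version

In this section all systems are $C^\infty$, and a call returns all derivatives.

**Definition 4.1.** A map $f:R^{m+1}\to R^{m+1}$ is a *chain* if the following holds for $0\le k\le m$. Every point of $V_{k+1}$ is the center of a ball on which $f(Ox)=Of(x)$ for all orthogonal $O$ fixing $V_k$ pointwise.

**Lemma 4.1.** *Let $f$ be a chain and $2N\le m$. For every deterministic method making $N$ calls there is an orthogonal $U$ such that the output on the system $Uf(U^Tx)$ lies in $UV_{m-2N}$.*

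*Proof.* We fix the columns of $U$ in the order $u_m,u_{m-1},\dots$. At the $i$-th call put $k=m-2i+1$. Choose $u_{k+1}$ so that the point lies in the span of $u_{k+1},\dots,u_m$, and choose any further orthonormal column $u_k$.

Two orthogonal matrices with these columns differ by a factor fixing $V_k$. By Definition 4.1 they define the same system near the point. So the answer is determined and agrees with all later choices. After the last call, choose $u_{m-2N}$ to capture the output, and complete the basis. □

**Theorem 4.2.** *For every $p\ge1$ there is $c_p>0$ with the following property. Let $h\ge1$, $0<\varepsilon\le1/4$ and $n\ge h+\ell(\varepsilon)+2$. If a deterministic method solves every $C^\infty$ system in $\mathcal M_n^1(h)\cap\dots\cap\mathcal M_n^p(h)$ with at most $N$ calls, then*

$$N\ge c_p\,(h+\ell(\varepsilon)).$$

*Hence, for such $n$, the bounds of Theorem 2.2 are optimal up to a factor depending only on $p$.*

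*Proof.* The systems $x\pm he_0$ show that $N\ge1$. If $2N+2>n$, the assertion holds with $c_p=1/2$. So let $m=n-1\ge2N+1$.

Let $K$ be a large constant depending only on $p$. We use the rescaling

$$F(x)=K^3f(x/K^2). \tag{4.1}$$

If $\|f'(x)^{-1}\|\le K$ and $\|f^{(r)}(x)\|\le K$ for all $x$ and $2\le r\le p+1$, then $F\in\mathcal M_n^j(K^3\|f(0)\|)$ for $j\le p$. Distances are multiplied by $K^2$, and chains remain chains. The classes are invariant under orthogonal conjugation.

First take $f=H-Re_m$ with $R=h/K^3$. This is a chain by Theorem 3.5(c). If $R\ge K(2N+1)$, then Lemma 4.1 and Theorem 3.5(d) give a system on which the error is at least $K^2/C\ge1$. Therefore

$$h<K^4(2N+1). \tag{4.2}$$

Next put $d_m=K^{-3}$, $d_{j-1}=d_j^{\,p+1}$ and $\psi(t)=\chi(2t^2)$. Define

$$f_m(x)=x_m-d_m,\qquad f_{j-1}(x)=x_{j-1}-d_{j-1}\psi(x_j/d_j)\quad(1\le j\le m). \tag{4.3}$$

For large $K$ we have $\|f'-I\|\le1/2$ and $\|f^{(r)}\|\le\max|\psi^{(r)}|\le K$ for $2\le r\le p+1$. Also $K^3\|f(0)\|=1\le h$. This map is a chain because $\psi$ vanishes near 0, and its zero is $(d_0,\dots,d_m)$. By Lemma 4.1,

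$$\varepsilon\ge d_{m-2N-1}=K^{-3(p+1)^{2N+1}} .$$

So $\ell(\varepsilon)\le C_pN$. Together with (4.2) this proves the theorem. □

**Remark 4.1.** By the first inequality in Theorem 3.5(d), for large $h$ and the same dimensions, merely halving the initial residual already takes a number of calls of order $h$ in the worst case.

For randomized methods we need a version that tolerates small unknown coordinates. Call $f(x)=x+g(x)$ a *$\delta$-chain* if, for $1\le k\le m$,

$$|x_0|,\dots,|x_k|<\delta\quad\Longrightarrow\quad g(x)=P_{k-1}\,g(P_{k-1}x).$$

**Lemma 4.3.** *There is an absolute constant $C$ such that, for every $m\ge1$, some $C^\infty$ $\delta$-chain $\tilde f$ on $R^{m+1}$, with $\delta>0$, satisfies*

$$\|\tilde f'(x)^{-1}\|\le C,\qquad \|\tilde f''(x)\|\le C,\qquad \|\tilde f(0)\|\le Cm,$$

*and its zero $\tilde x$ has $|\tilde x_0|-\delta\ge1/C$.*

*Proof.* Let $f=H-Re_m$, with $R$ a sufficiently large constant multiple of $m$, and let $g(x)=f(x)-x$. Let $x^*$ be the zero of $f$. Theorem 3.5(d), applied to $P_1x^*$, gives $|x_0^*|\ge1/C$.

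Let $\tau$ be a small absolute constant, $\delta=\tau/\sqrt{m+1}$ and $\phi(t)=t^2\chi(t^2/\delta^2)$. Define

$$\pi(x)_j=x_j\,\chi\Big(\tau^{-2}\sum_{i\le j+1}\phi(x_i)\Big)\quad(j<m),\qquad \pi(x)_m=x_m,$$

and put $\tilde f(x)=x+g(\pi(x))$. Then $\tilde f(0)=f(0)$. If $|x_0|,\dots,|x_k|<\delta$, then $\pi(x)=\pi(P_{k-1}x)\in V_k$, and $g(\pi(x))\in V_{k-1}$ by Theorem 3.5(c). So $\tilde f$ is a $\delta$-chain.

Fix $x$, and let $J$ be the last index with $\sum_{i\le J}\phi(x_i)\le2\tau^2$. If there is none, then $\tilde f=f$ near $x$. Otherwise $|x|_J\le2\tau$, because $\phi(t)\ge t^2-2\delta^2$. Near $x$, the map $\pi-\mathrm{id}$ takes values in $V_J^\perp$. Since $|\phi'(t)|\le C|t|$ and $|\phi''|\le C$, we have

$$\|\pi(x)-x\|\le2\tau,\qquad \|\pi'(x)\|\le C,\qquad \|\pi''(x)\|\le C/\tau .$$

By Theorem 3.5(c), $g'(P_{J+1}x)$ vanishes on $V_J^\perp$. As $\|\pi(x)-P_{J+1}x\|\le2\tau$, the restriction of $g'(\pi(x))$ to $V_J^\perp$ has norm $O(\tau)$. Hence

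$$\tilde f'(x)=f'(\pi(x))+g'(\pi(x))(\pi'(x)-I)=f'(\pi(x))+O(\tau),$$

$$\tilde f''(x)=g''(\pi(x))[\pi'(x),\pi'(x)]+g'(\pi(x))\pi''(x)=O(1).$$

Finally, $\|f(\pi(\tilde x))\|=\|\pi(\tilde x)-\tilde x\|\le2\tau$, so $\|\tilde x-x^*\|\le C\tau$. A small $\tau$ gives all the assertions. □

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $h\ge1$, $0<\varepsilon\le1/4$, $M\ge1$ and $\varrho>0$, and let $n\ge n_0(h,\varepsilon,M,\varrho)$. Consider a measurable randomized method that makes at most $N$ rounds of at most $M$ simultaneous calls, with all points and the output in the ball $\|x\|\le\varrho$. If it solves each $C^\infty$ system in $\mathcal M_n^1(h)$ with probability at least $2/3$, then $N\ge c(h+\ell(\varepsilon))$.*

*Proof.* As before $N\ge1$, and we may assume $N\le h+\ell(\varepsilon)$. Put $m=2N$. Let $f(x)=x+g(x)$ be a $\delta$-chain on $R^{m+1}$ with zero $x^*$. Let $U$ be a uniformly random matrix with orthonormal columns $u_0,\dots,u_m\in R^n$, and put

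$$f_U(x)=x+Ug(U^Tx).$$

We rescale by (4.1) at the end. This only changes the radius in the following argument.

Consider an auxiliary run in which round $i\le N$ is answered by the map

$$x+UP_{k-1}g(P_{k-1}U^Tx),\qquad k=m-2(i-1).$$

Count the output as round $N+1$, with $k=0$. The points of round $i$ depend only on the random seed and on $u_{k+1},\dots,u_m$. Given these, each $u_j$ with $j\le k$ is uniform on the unit sphere of a subspace of dimension at least $n-m$.

A uniform unit vector in $R^d$ has a given coordinate at least $t$ with probability at most $e^{-dt^2/2}$ [2, Lemma 2.2]. So the probability that $|\langle u_j,x\rangle|\ge\delta$ for some such point $x$ and index $j$ is at most

$$2(m+1)(MN+1)\exp\big(-(n-m)\delta^2/(2\varrho^2)\big),$$

which is at most $1/2$ for large $n$.

Outside this event the auxiliary map agrees with $f_U$ near every point called. By induction the two runs then coincide, and the error is at least $|x_0^*|-\delta$. Averaging over $U$, some fixed $U$ produces this error with probability at least $1/2$.

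Apply this to the map of Lemma 4.3 and rescale by (4.1). If $h\ge K^4m$, the system belongs to $\mathcal M_n^1(h)$ and the error is at least 1. Hence $h<2K^4N$. Next apply it to (4.3) with $p=1$, which is a $(d_0/2)$-chain. This gives $\varepsilon\ge d_0=K^{-3\cdot4^N}$, so $\ell(\varepsilon)\le CN$. □

We finish with the affine invariant class. One additional unknown squares the parameter.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let $h\ge2$, $0<\varepsilon\le1/4$ and $n\ge h^2+\ell(\varepsilon)+2$. Every deterministic method that solves all $C^\infty$ systems in $\mathcal A_n(h)$ makes, in the worst case, at least*

$$c\,(h^2+\ell(\varepsilon))$$

*calls. For sufficiently large $n$, the same bound holds for the number of rounds of a randomized method restricted as in Theorem 4.4. Hence Algorithm 2.2 is optimal up to an absolute constant factor.*

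*Proof.* For $f\in\mathcal M^1_{n-1}(h^2/2)$ define

$$F(x,t)=\big(f(x)-(1-t^2/h^2)f(0),\ t-h\big).$$

Its Jacobian is block triangular and invertible, and $\|F'(0)^{-1}F(0)\|=h$.

A difference $F'(v)-F'(w)$ has range in $R^{n-1}\times\{0\}$. Its norm is at most $\|v-w\|$, by $2\|f(0)\|/h^2\le1$ and the Cauchy–Schwarz inequality. On $R^{n-1}\times\{0\}$, each $F'(z)^{-1}$ acts as an inverse Jacobian of $f$, so it has norm at most 1 there. Thus $F\in\mathcal A_n(h)$.

The only zero of $F$ is $(f^{-1}(0),h)$. Once $f(0)$ is known, a call to $F$ is simulated by one call to $f$. A method for $\mathcal A_n(h)$ with $N$ calls or rounds therefore gives a method for $\mathcal M^1_{n-1}(h^2/2)$ with $N+1$. As before $N\ge1$, and Theorems 4.2 and 4.4 complete the proof. □

## 5. Concluding remarks

We have determined the high-dimensional deterministic complexity of (1.1) under both types of hypotheses in [7], imposed on the whole space. It has order $h+\log\log(1/\varepsilon)$ under (1.2), for every fixed $p$, and order $h^2+\log\log(1/\varepsilon)$ under (1.3). On these classes, predicted Jacobians, memory, forcing terms and higher derivatives can improve the worst-case number of calls by at most a constant factor.

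The results count evaluations and ignore linear algebra, and the constants have not been optimized. The lower bounds need the dimension to grow with $h$, and the randomized bounds are proved only for first-order smoothness and bounded evaluation points. Being worst-case statements, they do not exclude gains on particular systems such as those reported in [7].
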